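\documentclass[aps,prb,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\hs}{\hat\sigma}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{Higher-order level repulsion in staircase random matrices from the chromatic polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the spacings $s_i^{(n)}=E_{i+n}-E_i$ of Gaussian real, complex and quaternion Hermitian matrices ($\nu=1,2,4$) whose nonzero entries fill a staircase region around the diagonal. Diagonal, band, block-tridiagonal and full matrices are special cases. For every fixed matrix size, every staircase and all $n$ and $i$, we prove that the density of $s_i^{(n)}$ is asymptotic to $Cs^{\alpha}(\ln 1/s)^{\kappa}$ as $s\to0$, and we determine both exponents. The first is $\alpha=n-1+\nu(e_1+\dots+e_{n+1})$, where $e_1\le e_2\le\cdots$ are the roots of the chromatic polynomial of the graph of nonzero entries. The second is the length of the longest chain in an explicit family of sets of sites. The generalized semi-Poisson and Wigner-Dyson exponents are the two extreme cases.
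\end{abstract}

\maketitle

\section{Introduction}

Level repulsion is measured by the rate at which a spacing distribution vanishes at the origin. For the higher order spacings $s_i^{(n)}=E_{i+n}-E_i$, Rao \cite{Rao} applied a Wigner-like surmise to $(n+1)\times(n+1)$ matrices and compared two behaviors $P_n(s)\sim s^\alpha$:
\begin{equation}
\alpha=n-1\quad\text{(Poisson)},\qquad \alpha=n-1+\nu\,\frac{n(n+1)}2\quad\text{(Gaussian ensembles)}.
\label{two}
\end{equation}
The second exponent had been proposed in Ref.~\onlinecite{Magd}. It also appears in the study of gap ratios \cite{Tekur}, and the shape of the surmise was later refined in Ref.~\onlinecite{Shir}. Intermediate exponents arise in the short-range plasma model \cite{SRPM}, which is defined by prescribing a distribution of levels.

The two lines of exponents in Eq.~(\ref{two}) belong to diagonal and to full matrices. This suggests a question. If the matrix elements are switched on gradually, moving outward from the diagonal, which sequences of exponents occur? One may also ask whether an $(n+1)\times(n+1)$ matrix still predicts them.

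Several partial results are relevant. Logarithmic corrections to the repulsion of nearest levels in real tridiagonal matrices were found in Refs.~\onlinecite{MS,GRC}. Minami-type estimates \cite{Minami} use the diagonal disorder and give bounds with the Poisson exponent. Overcrowding estimates with exponents quadratic in $n$ are known for full matrices \cite{Nguyen}, and some block-tridiagonal models with specially tuned entries have explicit level densities \cite{RV}. In geometry, staircase matrices with a given spectrum are related to Hessenberg varieties \cite{AB}, whose dimensions are known also for degenerate spectra \cite{Tym,IP}. A dimension count suggests a value of $\alpha$. However, the set of matrices with a multiple level is singular, so its dimension does not determine the probability of a near degeneracy.

In this work we answer the question for all staircase patterns at fixed matrix size. The exponent $\alpha$ is given by the smallest roots of a chromatic polynomial, and it agrees with that of a suitable $(n+1)\times(n+1)$ staircase. The small matrix misses a power of $\ln(1/s)$, which we also determine exactly. We have not found this result in the literature.

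In Sec.~\ref{sec:model} we define the ensembles and state the theorem. The proof is given in Sec.~\ref{sec:proof}. Section~\ref{sec:ex} treats band and block matrices and contains an independent check. We close with a discussion in Sec.~\ref{sec:end}.

\section{Staircase Ensembles}
\label{sec:model}

Let $\mathbb F=\mathbb R,\mathbb C,\mathbb H$ for $\nu=1,2,4$. A \emph{staircase} is a nondecreasing map $\varphi$ of $\{1,\dots,N\}$ to itself with $\varphi(a)\ge a$. We consider the $N\times N$ Hermitian matrices over $\mathbb F$ with
\begin{equation}
H_{ab}=0\quad\text{whenever } b>\varphi(a).
\end{equation}
Row $a$ has $f_a=\varphi(a)-a$ free entries to the right of the diagonal. These matrices form a real vector space of dimension $d=N+\nu\sum_af_a$. The Gaussian staircase ensemble has density proportional to $e^{-\operatorname{tr}H^2}$ on this space. The levels are $E_1\le\dots\le E_N$, with each Kramers pair counted once.

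Join the sites $a<b$ by an edge when $b\le\varphi(a)$. The later neighbors of any site are mutually adjacent. Coloring the sites from $N$ down to $1$ therefore shows that the chromatic polynomial is $\prod_a(x-f_a)$. We write its roots in increasing order as $e_1\le\dots\le e_N$.

Fix $1\le n\le N-1$, and put $m=n+1$ and $r=N-m$. Thus $m$ levels form a cluster and $r$ levels lie outside it. Call a set of $r$ sites $A=\{a_1<\dots<a_r\}$ \emph{optimal} if it maximizes $\sum_pf_{a_p}$, that is, if this sum equals $e_{m+1}+\dots+e_N$. A \emph{chain of length $k$} is a list of distinct optimal sets $A^0,\dots,A^k$ such that
\begin{equation}
a_p^0\le a_p^1\le\dots\le a_p^k\le\varphi(a_p^0)\qquad(p=1,\dots,r).
\label{chain}
\end{equation}
In words, each site moves to the right, and never beyond the neighbors of its starting point. Define
\begin{equation}
\alpha=n-1+\nu(e_1+\dots+e_{n+1}),\qquad \kappa=\text{the maximal length of a chain}.
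\label{ak}
\end{equation}

\medskip\noindent\textbf{Theorem.} \emph{Fix $N$, $\nu\in\{1,2,4\}$, a staircase $\varphi$, an order $1\le n\le N-1$ and a position $1\le i\le N-n$.}

\emph{(a) In the Gaussian staircase ensemble, the density of $s_i^{(n)}$ satisfies}
\begin{equation}
P_n(s)\sim C\,s^{\alpha}\,(\ln 1/s)^{\kappa}\qquad(s\to0)
\label{main}
\end{equation}
\emph{for some $0<C<\infty$.}

\emph{(b) Let $H$ have any density on the same space that is $O((1+\|H\|)^{-d})$ and is bounded below by a positive constant near $H=0$. Then, for small $s$, $\operatorname{Prob}(s_i^{(n)}\le s)$ lies between two positive constant multiples of $s^{\alpha+1}(\ln1/s)^\kappa$.}
\medskip

Neither exponent depends on $i$. Normalizing the mean spacing changes only $C$.

The origin of the logarithm can be seen in a $3\times3$ tridiagonal matrix. If two levels are within $\ep$ of $E$, then $H-E$ is within $\ep$ of a rank one matrix $\lambda uu^*$. For $\lambda$ of order one, the condition $H_{13}=0$ forces $|u_1||u_3|=O(\ep)$. The smallness can be shared between $u_1$ and $u_3$ in about $\ln(1/\ep)$ dyadic ways, all of comparable volume. The proof extends this count to rank $r$.

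\section{Higher Order Level Spacings}
\label{sec:proof}

Throughout, $\ep$ is small and $L=\ln(1/\ep)$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ denote inequalities up to positive constants depending only on $N$ and $\nu$. For Hermitian matrices they refer to the order of quadratic forms. The determinant of a positive matrix is the product of its eigenvalues, also over $\mathbb H$. Thus the ellipsoid $x^*Bx\le1$ has volume proportional to $(\det B)^{-\nu/2}$.

Let $V(\ep)$ be the volume of the staircase matrices with $\operatorname{tr}H^2\le1$ and $s_i^{(n)}\le\ep$. The main task is to prove
\begin{equation}
V(\ep)\asymp\ep^{\alpha+1}L^\kappa .
\label{V}
\end{equation}

\subsection{Reduction to the outside eigenvectors}

Write the rows of $U\in\mathbb F^{N\times r}$ as $u_a^*$, with $u_a\in\mathbb F^r$. For a Hermitian $r\times r$ matrix $S$, consider the conditions
\begin{equation}
|u_a^*Su_b|\le\ep\quad\text{for all } b>\varphi(a).
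\label{con}
\end{equation}
Let $Z_K(S,\ep)$ be the volume of the set of $U$ that satisfy Eq.~(\ref{con}) and $K^{-1}\le U^*U\le K$. Put
\begin{equation}
\gamma_p=m+p-1-e_{m+p},\qquad\gamma=\gamma_1+\dots+\gamma_r .
\end{equation}
We will prove two estimates for $r\ge1$.

\medskip\noindent\textbf{Upper estimate.} \emph{There is a constant $c$ such that, if the eigenvalues of $S$ satisfy $\ep\le|S_1|\le\dots\le|S_r|\le8$, then}
\begin{equation}
Z_4(S,6\ep)\lesssim L^\kappa\,\bigl(1+\bigl|\ln|S_1|\bigr|\bigr)^{c}\prod_{p=1}^r(\ep/|S_p|)^{\nu\gamma_p}.
\label{up}
\end{equation}

\noindent\textbf{Lower estimate.} \emph{There is a constant $K$ such that, for every diagonal matrix $J$ with entries $\pm1$,}
\begin{equation}
Z_K(J,\ep)\gtrsim\ep^{\nu\gamma}L^\kappa .
\label{low}
\end{equation}

We first show that they imply Eq.~(\ref{V}). Let $T=N(N-1)/2-\sum_af_a$ be the number of forbidden entries above the diagonal. Let $W(\ep)$ be the volume of the \emph{full} Hermitian matrices with $\operatorname{tr}H^2\le1$, $s_i^{(n)}\le\ep$ and all forbidden entries of modulus at most $\ep$. Deleting or inserting such entries moves each level by at most $N\ep$. After rescaling $H$ by a factor $2$, this gives
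\[
\ep^{\nu T}V(\ep)\lesssim W(\ep)\lesssim\ep^{\nu T}V\bigl((N+1)\ep\bigr).
\]
The definitions give $n+\nu n(n+1)/2+\nu\gamma=\alpha+1+\nu T$. It therefore suffices to prove
\begin{equation}
W(\ep)\asymp\ep^{\,n+\nu n(n+1)/2}\;\ep^{\nu\gamma}L^\kappa .
\label{W}
\end{equation}

By the Weyl integration formula \cite{For}, Lebesgue measure on full matrices is proportional to $\prod_{a<b}|E_a-E_b|^\nu\,dE$ times Haar measure on the eigenvectors. For $r=0$, Eq.~(\ref{W}) follows at once, since $H$ is then within $\ep$ of a scalar matrix.

For $r\ge1$, let $S_p$ be the differences $E_l-E_i$ for the levels $E_l$ outside the cluster. Let $U$ contain their eigenvectors. Then $H-E_i-USU^*$ has operator norm at most $s_i^{(n)}$. Let $\Psi(S,\ep)$ be the probability of Eq.~(\ref{con}) when $U$ is a uniform orthonormal frame. This function is invariant under conjugation of $S$. The polar decomposition of a general $U$ gives
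\begin{equation}
Z_K(S,\ep)=\int\Psi(RSR,\ep)\,\mu_K(dR),
\label{polar}
\end{equation}
where $\mu_K$ is a finite nonzero measure on $K^{-1/2}\le R\le K^{1/2}$. For such $R$, the linear map $S\mapsto RSR$ has Jacobian $\asymp1$. It preserves the signature and changes each ordered singular value by a bounded factor.

\emph{Upper bound on $W$.} Integration over the cluster gives the first factor in Eq.~(\ref{W}). The interaction between the cluster and the other levels is $\lesssim w(S)=\prod_p\tilde S_p^{\nu m}$, where $\tilde S_p=\max(|S_p|,\ep)$. The factor $\prod_{p<q}|S_p-S_q|^\nu$ converts the integral over the $S_p$ into one over Hermitian matrices $S$. By Eq.~(\ref{polar}), what remains is bounded by
\[
\int_{\|S\|\le2}w(S)\Psi(S,2\ep)\,dS\lesssim\int_{\|S\|\le8}w(S)Z_4(S,2\ep)\,dS .
\]
Raise the modulus of each eigenvalue of $S$ to $\tilde S_p$. This changes $u_a^*Su_b$ by at most $4\ep$, so Eq.~(\ref{up}) applies. Return to the eigenvalues, ordered by modulus, and use $\prod_{p<q}|S_p-S_q|\lesssim\prod_p\tilde S_p^{p-1}$. The total power of $\tilde S_p$ is
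\[
\nu(m+p-1-\gamma_p)=\nu e_{m+p}\ge0 .
\]
The logarithm of $|S_1|$ is integrable, so the integral is $\lesssim\ep^{\nu\gamma}L^\kappa$.

\emph{Lower bound on $W$.} Choose $J$ with $i-1$ negative entries. Every $S$ near $J$ equals $YJY^*$ with $Y$ near the identity. The substitution $U\mapsto UY$ shows that $Z_{2K}(S,\ep)\gtrsim Z_K(J,\ep)$ on a fixed neighborhood of $J$. Integrating Eq.~(\ref{polar}) over this neighborhood gives
\[
\int_{\mathcal S}\Psi(S,\ep)\,dS\gtrsim\ep^{\nu\gamma}L^\kappa .
\]
Here $\mathcal S$ consists of the matrices with $i-1$ negative eigenvalues and all $|S_p|$ between two positive constants. Since $\Psi(tS,t\ep)=\Psi(S,\ep)$, we may take both constants small, and we may replace $\ep$ by $\ep/2$. In the Weyl formula, keep only $S\in\mathcal S$, $E_i$ in a small fixed interval, and cluster gaps between $\ep/(4n)$ and $\ep/(2n)$. This gives the lower bound in Eq.~(\ref{W}).

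\subsection{A counting identity}

Both estimates are proved by choosing $u_1,\dots,u_N$ in turn and following the singular values of the first $k$ rows. Define $g(b)=\#\{a:\varphi(a)<b\}$. Then $g(b)<b$, and $a\le g(b)$ holds exactly when $b>\varphi(a)$.

Take finitely many vectors $a^j=(a_1^j,\dots,a_r^j)$ with entries in $\{0,\dots,N\}$, and weights $0<\lambda_j\le1$. For $0\le k\le N$ and $1\le b\le N$, set
\begin{equation}
\hs_p(k)=\prod_{j:\,a_p^j>k}\lambda_j,\qquad
\ell_p(b)=\hs_p(b)\prod_{q<p}\frac{\hs_q(b)}{\hs_q(b-1)},\qquad
Q_b=\prod_{p=1}^r\frac{\ell_p(b)\,\hs_p(0)}{\hs_p(g(b))}.
\label{defs}
\end{equation}
The number $Q_b^\nu$ will be the volume available to $u_b$. We claim that
\begin{equation}
\prod_{b=1}^NQ_b=\prod_j\lambda_j^{\omega(a^j)},\qquad
\omega(a)=\sum_{p:\,a_p\ge1}(m+p-1-f_{a_p}).
\label{count}
\end{equation}

To see this, fix $j$ and $p$ and write $a=a_p^j$. If $a=0$, then $\lambda_j$ does not occur in $\hs_p$. Otherwise it occurs $a-1$ times in $\prod_b\hs_p(b)$, $N$ times in $\prod_b\hs_p(0)$, and $\varphi(a)$ times in $\prod_b\hs_p(g(b))$. The ratios in $\ell$ telescope to $[\hs_p(N)/\hs_p(0)]^{r-p}$, which contributes the power $-(r-p)$. The total is
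\[
a-1+N-\varphi(a)-(r-p)=m+p-1-f_a ,
\]
as claimed. In particular $\omega=\gamma$ for an optimal set.

\subsection{Proof of the upper estimate}

Let $U$ be in the set measured by $Z_4(S,6\ep)$, and put $\delta=|S_1|$. Define
\begin{equation}
M_k=\ep^2S^{-2}+\sum_{a\le k}u_au_a^*,\qquad B_k=\ep^{-2}SM_kS .
\end{equation}
Let $\sigma_1(k)\ge\dots\ge\sigma_r(k)$ be the square roots of the eigenvalues of $M_k$. They lie in $[\ep/8,\sqrt5]$, with $\sigma_p(0)=\ep/|S_p|$ and $\sigma_p(N)\ge1/2$. They interlace:
\[
\sigma_p(k-1)\le\sigma_p(k)\le\sigma_{p-1}(k-1).
\]

For $b'\ge b$, the constraints give $u_{b'}^*B_{g(b)}u_{b'}\le4+36N$. Hence $u_{b'}u_{b'}^*\lesssim B_{g(b)}^{-1}$. Since $\sum_au_au_a^*\ge1/4$, there is a constant $c_1>0$ with
\begin{equation}
M_{b-1}+B_{g(b)}^{-1}\ge c_1\qquad(b=1,\dots,N).
\label{trans}
\end{equation}
This inequality involves only $u_1,\dots,u_{b-1}$.

For $j=1,\dots,j_*=\lceil\log_2(8/\ep)\rceil$, put
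\[
a_p^j=\min\{k:\sigma_p(k)\ge2^{-j}\}.
\]
We call the array $(a_p^j)$ the \emph{type} of $U$. It is nonincreasing in $j$. By interlacing, each vector $a^j$ consists of some zeros followed by strictly increasing positive entries. Taking $\lambda_j=1/2$ in Eq.~(\ref{defs}), we have $\sigma_p(k)\asymp\hs_p(k)$.

\emph{The volume of one type.} Fix a type. Fix also $u_1,\dots,u_{b-1}$ that extend to some $U$ of this type in our set. Let $x_p$ be the coordinates of $u_b$ in an ordered eigenbasis of $M_{b-1}$. The leading $p\times p$ minor of $M_b$ in this basis is at least $|x_p|^2\prod_{q<p}\sigma_q(b-1)^2$. It is at most $\prod_{q\le p}\sigma_q(b)^2$. Therefore $|x_p|\lesssim\ell_p(b)$.

In the same basis let $\Lambda=\operatorname{diag}(\ell_p(b)^2)$, and write $B=B_{g(b)}$. We have shown that $u_b^*(B+\Lambda^{-1})u_b\lesssim1$. Since $\ell_p(b)\ge\hs_p(b-1)$, we also have $\Lambda\gtrsim M_{b-1}$. Equation~(\ref{trans}) then gives
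\[
\det(B+\Lambda^{-1})=\frac{\det B\,\det(\Lambda+B^{-1})}{\det\Lambda}\gtrsim\frac{\det M_{g(b)}}{\det M_0\,\det\Lambda}\asymp Q_b^{-2}.
\]
Thus $u_b$ ranges over a set of volume $\lesssim Q_b^\nu$. By Fubini's theorem and Eq.~(\ref{count}), the type has volume $\lesssim2^{-\nu\sum_j\omega(a^j)}$.

If $a^j$ has $z$ zeros, its other entries are $r-z$ distinct sites. Their $f$ values sum to at most $\sum_{p>z}e_{m+p}$, so $\omega(a^j)\ge\sum_{p>z}\gamma_p$. Call $a^j$ \emph{bad} if it has no zeros and is not optimal. For a bad vector the inequality has a slack of at least one. The number of $j$ with $a_p^j\ge1$ is $-\log_2\hs_p(0)$. Consequently the volume of a type is
\begin{equation}
\lesssim2^{-\nu\,\#\{j:\ a^j\text{ bad}\}}\prod_p(\ep/|S_p|)^{\nu\gamma_p}.
\label{onetype}
\end{equation}

\emph{The sum over types.} Choose a constant $C_2>1$ with $C_2^{-2}\le c_1/2$, and put $c_2=\sqrt{c_1/2}$. Call $j$ \emph{central} if $C_2\ep/\delta\le2^{-j}\le c_2$. For central $j$ the vector $a^j$ has no zeros. Only $O(1+|\ln\delta|)$ indices are not central. We claim that
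\begin{equation}
a_p^{j'}\le\varphi(a_p^j)\quad\text{for all central } j,j'.
\label{adm}
\end{equation}

Write $a=a_p^j$. We may assume that $b=\varphi(a)+1\le N$, and then $g(b)\ge a$. The matrix $M_a$ has $p$ eigenvalues at least $(C_2\ep/\delta)^2$. Hence $B_{g(b)}\ge B_a$ has $p$ eigenvalues at least $C_2^2$. On the span of the corresponding eigenvectors, Eq.~(\ref{trans}) gives $M_{\varphi(a)}\ge c_2^2$. So $\sigma_p(\varphi(a))\ge c_2\ge2^{-j'}$, which proves Eq.~(\ref{adm}). It follows that the distinct optimal sets occurring at central indices form a chain. There are at most $\kappa+1$ of them.

A type is a monotone sequence of vectors. It is specified by the list of its distinct vectors and by the lengths of the runs on which it is constant. The number of possible lists is bounded. For a given list there are three kinds of runs, and boundedly many ways to assign the kinds.
\begin{enumerate}
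\item A run with no central index has $O(1+|\ln\delta|)$ possible lengths.
\item A run with a central index and a bad vector contributes a convergent geometric series, by Eq.~(\ref{onetype}).
\item There are at most $\kappa+1$ remaining runs. Their total length is fixed by the others, so their lengths can be chosen in at most $j_*^\kappa\asymp L^\kappa$ ways.
\end{enumerate}
Summing Eq.~(\ref{onetype}) proves Eq.~(\ref{up}).

\subsection{Proof of the lower estimate}

Take a chain $A^0,\dots,A^\kappa$ and any numbers
\[
\ep=\tau_0<\tau_1<\dots<\tau_{\kappa+1}=1 .
\]
Use the sets $A^j$ and the weights $\lambda_j=\tau_j/\tau_{j+1}$ in Eq.~(\ref{defs}). Then $\hs_p(k)=\tau_l$, where $l=\#\{j:a_p^j\le k\}$. In particular $\hs_p(0)=\ep$ and $\hs_p(N)=1$. Since $a_{p+1}^j>a_p^j$, we have $\hs_{p+1}(b)\le\hs_p(b-1)$, and hence
\begin{equation}
1\ge\ell_1(b)\ge\dots\ge\ell_r(b).
\label{ellmono}
\end{equation}
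All the sets are optimal, so Eq.~(\ref{count}) gives $\prod_bQ_b=\ep^\gamma$.

Put $M_k=\ep^2+\sum_{a\le k}u_au_a^*$ and $D_k=\operatorname{diag}(\hs_p(k)^2)$. Fix a small $\eta>0$, depending only on $N$. We choose the $u_b$ successively so that
\begin{equation}
M_k\asymp X_kD_kX_k^*,\qquad X_k=1+O(\eta),
\label{ind}
\end{equation}
where $X_k$ depends continuously on $u_1,\dots,u_k$. The constants in $\asymp$ may depend on $\eta$, while the constant in $O(\eta)$ does not. None of them depends on the $\tau_j$. We start with $X_0=1$.

\emph{The choice of $u_b$.} Let $k=g(b)$ and $q=\#\{p:a_p^0\le k\}$. For $p>q$ we have $\hs_p(k)=\ep$. For $p\le q$, the chain condition gives $a_p^\kappa\le\varphi(a_p^0)<b$. Therefore
\[
\hs_p(b-1)=\hs_p(b)=\ell_p(b)=1\qquad(p\le q).
\]
Write $u_b=X_{b-1}x$ and $y=X_k^*Ju_b$. Since $X_k^*JX_{b-1}=J+O(\eta)$, the variables $(y_1,\dots,y_q,x_{q+1},\dots,x_r)$ are linear coordinates for $u_b$. The change of coordinates and its inverse are bounded. Impose
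\begin{equation}
|y_p|\le\frac{\ep}{\hs_p(k)}\quad(p\le q),\qquad
\eta^p\ell_p(b)\le|x_p|\le2\eta^p\ell_p(b)\quad(p>q).
\end{equation}
This region has volume $\asymp Q_b^\nu$, and $x$ and $y$ are bounded on it. Moreover
\[
\sum_{a\le k}|u_a^*Ju_b|^2\le u_b^*JM_kJu_b\lesssim\sum_p\hs_p(k)^2|y_p|^2\lesssim\ep^2 .
\]
So the constraints on $u_b$ hold, with a constant multiple of $\ep$ in place of $\ep$.

\emph{The induction step.} Write $D=D_{b-1}$, with diagonal entries $D_{pp}$. Obtain $\tilde x$ from $x$ by replacing $x_p$ with $\eta^p$ for $p\le q$. The difference $x-\tilde x$ is bounded and is supported where $D_{pp}=1$. Hence $D+xx^*\asymp D+\tilde x\tilde x^*$.

Gaussian elimination gives $D+\tilde x\tilde x^*=X'D'X'^*$, with $X'$ lower unitriangular and $D'$ diagonal. With $v_p=1+\sum_{l\le p}|\tilde x_l|^2/D_{ll}$, the entries are
\[
D'_{pp}=D_{pp}\frac{v_p}{v_{p-1}},\qquad X'_{lp}=\frac{\tilde x_l\,\tilde x_p^*}{D_{pp}v_p}\quad(l>p).
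\]
By Eq.~(\ref{ellmono}), $|X'_{lp}|\le|\tilde x_l|/|\tilde x_p|\le2\eta$. Also
\[
\frac{|\tilde x_p|^2}{D_{pp}}\asymp\prod_{l\le p}\frac{\hs_l(b)^2}{\hs_l(b-1)^2}.
\]
The right side is at least one and is nondecreasing in $p$, so it is comparable to $v_p$. It follows that $D'\asymp D_b$. Thus Eq.~(\ref{ind}) holds with $X_b=X_{b-1}X'$.

After $N$ steps we have a set of volume $\gtrsim\prod_bQ_b^\nu=\ep^{\nu\gamma}$. On it $U^*U=M_N-\ep^2\asymp1$.

It remains to vary the $\tau_j$. For $1\le j\le\kappa$, choose $p$ with $a_p^{j-1}<a_p^j$. By Eq.~(\ref{ind}), the $p$th eigenvalue of $M_k$ at $k=a_p^{j-1}$ is $\asymp\tau_j^2$. So $U$ determines every $\tau_j$ up to a bounded factor. Restrict $\tau_1,\dots,\tau_\kappa$ to integer powers of a sufficiently large constant. This gives $\asymp L^\kappa$ disjoint sets. Rescaling $\ep$ by a constant proves Eq.~(\ref{low}), and hence Eq.~(\ref{V}).

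\subsection{From volume to probability}

By homogeneity, the staircase matrices with $\operatorname{tr}H^2\le R^2$ and $s_i^{(n)}\le s$ have volume $R^dV(s/R)$. A small fixed $R$ gives the lower bound in part (b). Summing over dyadic shells gives the upper bound $\sum_{j\ge0}V(2^{-j}s)$, up to a constant depending on the density. This sum is $\lesssim s^{\alpha+1}(\ln1/s)^\kappa$, which proves (b).

For (a) we use the theorem of Comte, Lion and Rolin \cite{CLR}. It states that the volume of a bounded semialgebraic set depending semialgebraically on a parameter is a polynomial in globally subanalytic functions of the parameter and their logarithms. For one small parameter $\ep>0$, such a volume is therefore a polynomial in $\ln\ep$ whose coefficients are convergent Puiseux series. This applies to $V$. Its leading term is fixed by Eq.~(\ref{V}), so $V(\ep)\sim v\,\ep^{\alpha+1}L^\kappa$ for some $v>0$.

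In the Gaussian ensemble,
\[
\operatorname{Prob}(s_i^{(n)}\le s)=c\int_0^\infty R^{d+1}e^{-R^2}V(s/R)\,dR
\]
with $c>0$. Substituting $R=st$, differentiating in $s$ and substituting back gives
\[
P_n(s)=\frac cs\int_0^\infty(d+2-2R^2)\,R^{d+1}e^{-R^2}V(s/R)\,dR .
\]
We have $d>\alpha$, and $V(x)\lesssim x^{\alpha+1}(1+|\ln x|)^\kappa$ for all $x>0$. Dominated convergence and an integration by parts yield Eq.~(\ref{main}), with
\[
C=cv(\alpha+1)\int_0^\infty R^{d-\alpha}e^{-R^2}dR>0 .
\]
The theorem is proved.

\section{Band and Block Matrices}
\label{sec:ex}

\subsection{Possible exponents}

Since $f_N=0$ and $f_a\le f_{a+1}+1$, the roots satisfy $e_1=0$ and $e_{j+1}-e_j\in\{0,1\}$. Conversely, every such sequence is realized by the staircase $f_a=e_{N+1-a}$. Write $\alpha_n$ for the exponent of order $n$, and set $\alpha_0=-1$. Then
\begin{equation}
\alpha_n-\alpha_{n-1}=1+\nu e_{n+1}.
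\end{equation}
For given $N$ and $\nu$, exactly $2^{N-1}$ sequences of exponents therefore occur. The smallest and the largest are those of Eq.~(\ref{two}). The exponents determine the chromatic polynomial, and conversely.

The roots $e_1,\dots,e_{n+1}$ themselves belong to a staircase of size $n+1$. This small matrix has the same $\alpha$ at order $n$, and it has $\kappa=0$. In this sense the Wigner-like surmise always gives the right power of $s$.

A logarithm can occur only if $e_{n+1}=e_{n+2}$, since otherwise the optimal set is unique. Its power is not determined by the roots. For example, the staircases $f=(2,2,1,1,1,0)$ and $f=(2,1,1,2,1,0)$ have the same roots. At $n=4$ they have $\kappa=1$ and $\kappa=0$ respectively.

\subsection{Explicit families}

For a band matrix of half-width $h$, we have $\varphi(a)=\min(a+h,N)$ and $e_j=\min(j-1,h)$. The theorem gives
\begin{equation}
\alpha=n-1+\nu\sum_{j=1}^n\min(j,h),\qquad
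\kappa=(N-n-1)\min\{h,\ \max(n+1-h,0)\}.
\label{band}
\end{equation}
Only $\kappa$ needs an argument. If $m\le h$, the optimal set is unique. If $m>h$, the optimal sets are the $r$-element subsets of $\{1,\dots,N-h\}$. Each $a_p$ can then advance by at most $k=\min(h,m-h)$, so a chain has length at most $rk$. This length is attained by moving from $\{1,\dots,r\}$ to $\{1+k,\dots,r+k\}$ in unit steps.

The sum in Eq.~(\ref{band}) counts the pairs among $n+1$ consecutive levels whose indices differ by at most $h$. So $\alpha$ is the power produced by the interaction $\prod_{0<b-a\le h}|E_b-E_a|^\nu$ of the short-range plasma model \cite{SRPM}. Values for $\nu=1$ are listed in Table~\ref{tab}.

\begin{table}[h]
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$n$&1&2&3&4&5&6\\ \hline
diagonal&$(0,0)$&$(1,0)$&$(2,0)$&$(3,0)$&$(4,0)$&$(5,0)$\\ \hline
$h=1$&$(1,r)$&$(3,r)$&$(5,r)$&$(7,r)$&$(9,r)$&$(11,r)$\\ \hline
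$h=2$&$(1,0)$&$(4,r)$&$(7,2r)$&$(10,2r)$&$(13,2r)$&$(16,2r)$\\ \hline
$h=3$&$(1,0)$&$(4,0)$&$(8,r)$&$(12,2r)$&$(16,3r)$&$(20,3r)$\\ \hline
full&$(1,0)$&$(4,0)$&$(8,0)$&$(13,0)$&$(19,0)$&$(26,0)$\\ \hline
\end{tabular}
\caption{The pair $(\alpha,\kappa)$ for real band matrices of size $N\ge7$, with $r=N-n-1$.}
\label{tab}
\end{table}

Next consider $k$ blocks of size $w$. If they are uncoupled, each of the roots $0,\dots,w-1$ occurs $k$ times. No site of a chain can leave its block, so $\kappa=0$. If neighboring blocks are fully coupled, as in the Wegner orbital model, the roots $0,\dots,w-1$ occur once and the roots $w,\dots,2w-1$ occur $k-1$ times. The increments of $\alpha_n$ then follow those of a full matrix up to $n=w$. After that they grow by $\nu$ only once in every $k-1$ orders.

\subsection{An independent check}

For $h=1$ the exponents can be compared with an exact formula. Let $b_a=|H_{a,a+1}|$, let $w_a$ be the squared moduli of the first components of the eigenvectors, and let $\chi$ be the characteristic polynomial. By the Jacobian of Ref.~\onlinecite{DE}, Lebesgue measure induces a measure proportional to $(\prod_ab_a)^\nu\,dE\,dw/\prod_aw_a$, with $w$ on the simplex.

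The corner entry of the resolvent has modulus $\prod_ab_a/|\chi(z)|$. Taking residues and normalizing the last components of the eigenvectors gives
\[
\Bigl(\prod_ab_a\Bigr)^{-2}=\sum_a\frac1{w_a\,\chi'(E_a)^2}.
\]
Now use the Gamma integral for the power $-\nu/2$ and extend $w$ to the positive orthant. The joint density of the levels becomes
\begin{equation}
P(\{E_a\})\propto e^{-\sum_aE_a^2}\int_0^\infty t^{\nu-1}\prod_{a=1}^NK_0\!\left(\frac t{|\chi'(E_a)|}\right)dt ,
\end{equation}
where $K_0$ is the modified Bessel function.

Suppose that $n+1$ levels have mutual distances of order $s$, while the others stay apart. The cluster cuts the integral off at $t\sim s^n$, and each of the other $r$ factors is of order $\ln(1/s)$. With the phase space factor $s^{n-1}$, this gives $s^{n(\nu+1)-1}(\ln1/s)^r$, in agreement with Eq.~(\ref{band}).

\section{Conclusion and Discussion}
\label{sec:end}

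We have determined the small-spacing behavior of $P_n(s)$, at all orders, for every Gaussian staircase ensemble of fixed size. The power of $s$ comes from the $n+1$ smallest roots of the chromatic polynomial. The power of $\ln(1/s)$ counts the independent scales on which the eigenvectors outside the cluster can be rearranged at no cost in volume.

The staircase assumption cannot simply be dropped. Take a complex Hermitian matrix on a star with three leaves. Its chromatic roots are $0,1,1,1$, which would predict a probability of order $s^3$, up to logarithms, for a nearest spacing below $s$. But the diagonal entries of the three leaves lie in an interval of length $s$ with probability of order $s^2$. By interlacing, two levels then lie in that interval. A formula for general graphs remains to be found.

Our constants depend on $N$, and the limit $s\to0$ is taken first. For band matrices of fixed width, the local statistics become Poissonian as $N\to\infty$ \cite{BH}. The range of $s$ in which Eq.~(\ref{main}) is accurate must then shrink on the scale of the mean spacing. Locating this crossover would require estimates that are uniform in $N$.

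\end{document}
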